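# EXACTLY UNBIASED AND EFFICIENT ESTIMATION OF A LINEARLY STRUCTURED SCATTER MATRIX UNDER T-DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For centered complex t-distributed data with $d$ known degrees of freedom, Mériaux et al. gave a structured scatter estimator that is asymptotically unbiased and efficient in fixed dimension. We obtain both properties at finite sample size when the structure consists of the positive definite matrices of a linear space. For every $d>0$, from $N\ge C_dm$ observations in dimension $m$, we construct an estimator that is structured, positive definite and exactly unbiased. Its covariance is at most $1+C_dm/N$ times the Cramér–Rao bound, where $C_d$ depends on $d$ alone. In the worst case over structures, the sample size and the excess variance both have optimal order. No other convex cone admits an unbiased estimator with values in the cone.

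***Index Terms*—** Structured scatter matrix, t-distribution, unbiased estimation, Cramér–Rao bound, Toeplitz matrix.

## 1. INTRODUCTION

Adaptive processors invert an estimated scatter matrix, so the estimate must be positive definite. It should also have the structure imposed by the array, for instance the Toeplitz one. Its accuracy is usually compared with the Cramér–Rao bound (CRB), which applies to unbiased estimators. These demands conflict: a linear projection onto the structure can destroy positivity, and a projection onto its positive part creates bias.

For t-distributed data, the main result of [1] (Theorem 2 there) reconciles them as $N\to\infty$, with the dimension and the true matrix fixed. We remove the limit. Let $d$ be known, and let the structure be the positive definite part of any linear space of Hermitian matrices. For $N\ge C_dm$, our estimator lies in the structure and satisfies
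$$\mathbb E\widehat R=R_{\rm e},\qquad \mathrm{CRB}\preceq\mathrm{Cov}(\widehat\mu)\preceq\Big(1+C_d\frac mN\Big)\mathrm{CRB},$$
where $R_{\rm e}$ is the true matrix and $\widehat\mu$ collects the coordinates of $\widehat R$. No bound on the conditioning of $R_{\rm e}$ is needed, and the data may have infinite variance. We also prove three converses, and a weaker version for structures with a normalization such as a known trace.

Section 2 discusses earlier work and Section 3 sets up the model. The estimator is defined in Section 4 and analyzed in Section 5. Section 6 treats Toeplitz matrices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. For Hermitian matrices, $\langle X,X'\rangle=\mathrm{Tr}(XX')$, $\tau(X)=\mathrm{Tr}(X)/m$ and $\mathring X=X-\tau(X)I$. For $V\succ0$, put $X^{[V]}=V^{-1/2}XV^{-1/2}$ and $\|X\|_V=\|X^{[V]}\|$. Throughout, $m\ge2$. Unless stated otherwise, $C,c>0$ depend only on $d$ and may change from line to line.

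## 2. RELATION TO PRIOR WORK

The estimator of [1] follows the covariance matching approach [3]. It was extended in [2] to matched and mismatched elliptical models. Lopuhaä [4] gives the limiting law of a large class of structured estimators, and [5] gives one-step estimators for an unknown density generator. These analyses are asymptotic in fixed dimension. For Gaussian linear structures, Anderson [6] obtained asymptotic efficiency by one reweighting, and [7] studies the likelihood at finite sample size. Ordinary least squares is unbiased in that model, but can be indefinite. For Toeplitz matrices one customarily chooses between an unbiased estimator and a nonnegative one [8].

Nonnegativity and unbiasedness are often incompatible for variance components [9, 10]. Related boundary obstructions appear in [11, 12], and Theorem 3(i) adapts this classical argument. The closest positive result that we know is [12]. A polytope meeting the open unit cube admits an unbiased vertex-valued estimator, from a random number of coin flips, exactly when it is an affine section of the cube. Our sample size is fixed and our construction is different.

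We borrow Fisher scoring, sample splitting [13], harmonic means of sample covariance matrices [14], and the van Trees argument [15]. The new ingredient is Step 3, a correction of mean zero that forces positivity and is negligible in mean square.

## 3. BACKGROUND AND PROBLEM SETUP

### 3.1. Background on the complex t-distribution

The law $\mathbb Ct_{m,d}(0,R)$ has density proportional to $(\det R)^{-1}(d+y^HR^{-1}y)^{-(d+m)}$. Take $R=I$. Then $y=\sqrt t\,g$, where $g$ is standard complex Gaussian and $d/t$ is an independent Gamma$(d)$ variable. Hence $\mathbb P(t\le x)\le x$ and $\mathbb P(t>x)\le Cx^{-d}$.

The direction $u=y/|y|$ is uniform and independent of $\theta=|y|^2/(d+|y|^2)\sim\mathrm{Beta}(m,d)$. Gaussian moments give, for Hermitian $H$,
$$\mathbb E[(u^HHu)uu^H]=\frac{H+\mathrm{Tr}(H)I}{m(m+1)},\qquad \|u^H\mathring Hu\|_{L^4}\le\frac Cm\|H\|_F.\tag{1}$$

Put $G^*=(d+m)\theta uu^H$ and $\xi=(d+m)(1-\theta)$, whose means are $I$ and $d$. The vector $\sqrt{(d+m)\theta}\,u$ is sub-Gaussian with constant $C$, and $\mathbb E\xi^k\le d(d+1)\cdots(d+k-1)$. By the sub-Gaussian covariance bound and Bernstein's inequality [16, Thms. 4.6.1 and 2.8.1], averages over $n\ge\max(m,q)$ observations satisfy
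$$\|\bar G^*-I\|_{L^q}+\|\bar\xi-d\|_{L^q}\le C\sqrt{(m+q)/n}.\tag{2}$$

### 3.2. Fisher information

At $R=I$, the score of one observation in direction $X$ is $\langle X,G^*-I\rangle$. The covariance operator of $G^*$ [17] and its inverse are
$$\mathcal F(X)=\frac{(d+m)X-\mathrm{Tr}(X)I}{d+m+1},\qquad \mathcal F^{-1}(X)=\sigma_1X+\sigma_2\mathrm{Tr}(X)I,$$
with $\sigma_1=1+1/(d+m)$ and $\sigma_2=\sigma_1/d$. The oracle $S^*=I+\mathcal F^{-1}(\bar G^*-I)$, built on $n$ observations, satisfies
$$n\,\mathrm{Var}\langle H,S^*\rangle=\sigma_1\|H\|_F^2+\sigma_2(\mathrm{Tr}H)^2=:\mathcal V(H).\tag{3}$$

### 3.3. Problem setup

We observe $N$ independent $\mathbb Ct_{m,d}(0,R_{\rm e})$ vectors, with $d>0$ known. The matrix $R_{\rm e}$ lies in a convex set $\mathscr S$ of positive definite matrices. Let $\mathcal A$ be the affine hull of $\mathscr S$ and $\mathcal L$ its real span, and let $\mathcal A_+,\mathcal L_+$ be their positive definite parts. The parameter $\mu$ is an affine coordinate system on $\mathcal A$, and CRB is its inverse Fisher information for $N$ observations.

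Let $\ell$ be the log-likelihood and $\mu^*=\mu_{\rm e}+\mathrm{CRB}\,\nabla\ell(\mu_{\rm e})$. Near $\mu_{\rm e}$, the likelihood ratio and its gradient are bounded uniformly in the data, so unbiasedness can be differentiated under the integral. For an unbiased $\widetilde\mu$ of finite variance, $\widetilde\mu-\mu^*$ is therefore uncorrelated with the score, and
$$\mathrm{Cov}(\widetilde\mu)=\mathrm{CRB}+\mathrm{Cov}(\widetilde\mu-\mu^*).\tag{4}$$

When $R_{\rm e}=I$, the matrix $R^*$ with coordinates $\mu^*$ is the $\mathcal F$-orthogonal projection onto $\mathcal A$ of the oracle built on all $N$ observations.

**Until Section 5.3 we assume $\mathcal A=\mathcal L$**, which holds for every cone. If $R_{\rm e}=I$, then $\mathcal F$ preserves $\mathcal L$, so the projection above is the Frobenius projection $\Pi$ onto $\mathcal L$.

## 4. PROPOSED ALGORITHM

Set
$$n=\lfloor N/3\rfloor,\quad \varepsilon=\sqrt{m/n},\quad r=2\lceil\log_2m\rceil+4,\quad p=m+50r,\quad b=8p.$$
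Then $p\le Cm$ and $r^3\le Cm$. Form three disjoint blocks of $n$ observations, and let $(i,j,k)$ run over the cyclic shifts of $(1,2,3)$. The symbol $\mathbb E_I$ denotes expectation under $R=I$.

### 4.1. Step 1: unstructured estimation

In block $j$, form $B=\lfloor n/b\rfloor$ disjoint groups of $b$ observations, with inverse sample covariance matrices $A_{j1},\dots,A_{jB}$. Put
$$A_j=\frac{c_1}B\sum_lA_{jl},\qquad V_j=A_j^{-1}.$$
For the observations $y_1,\dots,y_n$ of block $k$, let
$$G_l=\frac{(d+m)y_ly_l^H}{d+y_l^HA_jy_l},$$
and let $\bar G_i$ be their average. One scoring step gives
$$S_i=c_2\big[V_j+\sigma_1(\bar G_i-V_j)+\sigma_2(\mathrm{Tr}(A_j\bar G_i)-m)V_j\big].$$
The constants $c_1,c_2$ are fixed by $\mathbb E_I\tau(A_j)=\mathbb E_I\tau(S_i)=1$. Unitary invariance gives $\mathbb E_IS_i=I$. The matrix $S_i$ is independent of block $i$.

### 4.2. Step 2: projection onto the structure

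Let $s_i\in(0,1]$ be the largest $s$ such that $sV_i\preceq X\preceq V_i$ for some $X\in\mathcal L$. Define
$$X_i=\arg\max\{\log\det X:\ X\in\mathcal L,\ (1-\varepsilon)s_iV_i\preceq X\preceq V_i\},\qquad Y_i=\frac{X_i}{(1-\varepsilon)s_i}.$$
Both programs are convex, and $V_i\preceq Y_i\in\mathcal L_+$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal L$ for the norm $\|X^{[Y_i]}\|_F$. The whitened residual is $E_i=(S_i-\Pi_iS_i)^{[Y_i]}$.

### 4.3. Step 3: restoring positivity without bias

Define
$$D_i=\max\big(\|V_k-V_j\|_{V_j},\ \|V_j-V_k\|_{V_k},\ \|S_i-V_j\|_{V_j},\ \|\bar G_i-V_j\|_{V_j}\big),$$
$$h_i=\mathrm{Tr}\big[(400E_i)^r\big],\qquad w_i=\frac{7m}\varepsilon(3D_i)^{2r+3}.$$
The penalty $h_i$ is large when the data are far from the structure, and $w_i$ is large when two blocks disagree.

Both penalties must be centered. The law of $w_i$ does not depend on $R_{\rm e}$, so its mean is known. The mean of $h_i$ has to be estimated. For this, put
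$$Q_i=\frac{(n-r)!}{n!}\sum_{l_1,\dots,l_r\ \rm distinct}G_{l_1}\otimes\cdots\otimes G_{l_r},\qquad M=\mathbb E_IQ_i,\qquad M_0=\mathbb E_I\mathring S_i^{\otimes r}.$$
Let $\Lambda_i$ be the orthogonal projector of $\mathbb C^{m\times m}$ whose kernel is the complex span of $\mathcal L^{[Y_i]}$, so that $E_i=\Lambda_i(S_i^{[Y_i]})$. Define a linear form on tensors by
$$\varphi_i(\Gamma_1\otimes\cdots\otimes\Gamma_r)=400^r\,\mathrm{Tr}\prod_{l=1}^r\Lambda_i(\Gamma_l^{[Y_i]}),$$
and put $h_i'=\mathrm{Re}\,\varphi_i(Q_iM^{-1}M_0)$. The estimator is
$$\boxed{\ \widehat R=\frac13\sum_{i=1}^3(\Pi_iS_i+Z_iY_i),\qquad Z_i=h_i-h_i'+w_i-\mathbb E_Iw_i.\ }\tag{5}$$

Lemma 4 shows that $M$ is invertible. Thus (5) is defined whenever every group spans $\mathbb C^m$, which holds almost surely. The quantities $c_1,c_2,M,M_0,\mathbb E_Iw_i$ depend only on $(m,d,n)$.

The matrices $M$ and $M_0$ commute with $\Gamma^{\otimes r}$ for every unitary $\Gamma$. This polynomial identity extends to every complex matrix $\Gamma$. Consequently, for invertible $\Gamma$, replacing $y$ by $\Gamma y$ and $\mathcal L$ by $\Gamma\mathcal L\Gamma^H$ leaves $Z_i$ unchanged and replaces $\widehat R$ by $\Gamma\widehat R\Gamma^H$.

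## 5. FINITE-SAMPLE PERFORMANCES

By this equivariance, we take $R_{\rm e}=I\in\mathcal L$ when analyzing (5). We assume $N\ge C_dm$ with $C_d$ large, so that $\varepsilon$ is as small as required.

### 5.1. Moment bounds

**Lemma 1.** Let $W_l$ be independent traceless Hermitian matrices whose laws are invariant under unitary conjugation. Let $\Lambda$ be a linear contraction for the Frobenius norm. For $2\le q\le p$,
$$\Big\|\Lambda\Big(\sum_lW_l\Big)\Big\|_{L^q}\le C\Big(\sum_l\|W_l\|_{L^q}^2\Big)^{1/2}.$$

*Proof.* By [18, Cor. 17], a function of independent Haar matrices in $U(m)$ that is $L$-Lipschitz for the $\ell^2$-sum of Frobenius metrics exceeds its mean by $x$ with probability at most $e^{-mx^2/(12L^2)}$.

Condition on the spectra. For unit $v,v'$, the variable $\mathrm{Re}\,v^H\Lambda(\sum W_l)v'$ is such a function of the eigenvector matrices. It has mean zero, and $L=2(\sum\|W_l\|^2)^{1/2}$. A union bound over two $1/4$-nets, each of size at most $9^{2m}$, bounds the conditional $L^q$ norm by $CL(1+\sqrt{q/m})\le CL$. Minkowski's inequality concludes. ∎

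We drop block indices where possible, and write
$$\Delta=A-I,\quad \delta=\max(\|\Delta\|,\|V-I\|),\quad K=1+\delta,\quad \gamma=|\tau(\Delta)|+\|\Delta\|/\sqrt m.$$

**Lemma 2.** We have $\|\delta\|_{L^{p/3}}\le C\varepsilon$, and $\|\gamma\|_{L^q}\le C\sqrt{q/n}$ for $2\le q\le p$.

*Proof. Upper bound for one group.* Let $\Sigma'$ be the sum of $yy^H$ over a group with one prescribed observation deleted. Among the remaining observations keep the $4p$ with largest $t$, and let $t_-$ be the smallest of these values. Then $\Sigma'\succeq t_-W$, where $W$ is Wishart with $4p$ degrees of freedom and independent of $t_-$. Also $\mathbb P(t_-\le x)\le(4x)^{4p}$.

For unit $v$, the variable $1/(v^HW^{-1}v)$ is Gamma$(4p-m+1)$, so $\|v^HW^{-1}v\|_{L^p}\le1/(2p)$. A $1/4$-net and $p\ge m$ give $\|W^{-1}\|_{L^p}\le C/p$. The inverse sample covariance $A_l$ of the group therefore satisfies
$$\|A_l\|_{L^p}\le\|b\Sigma'^{-1}\|_{L^p}\le C.\tag{6}$$

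*Lower bound.* Let $\nu=\lceil m/2\rceil$ and let $t_+$ be the $\nu$-th largest $t$ in the group. Let $P$ project onto the orthogonal complement of the $\nu-1$ observations with larger $t$. Put $\lambda=\|b^{-1}\sum gg^H\|$. Cauchy–Schwarz, with test vector $Pv$, gives
$$v^HA_lv\ge|Pv|^2/(t_+\lambda).$$
Here $\|\lambda\|_{L^m}\le C$ and $\mathbb P(t_+>x)\le2^b(Cx^{-d})^\nu$. Since $P$ is a uniform projector of rank $m-\nu+1$, we also have $\mathbb P(|Pv|^2\le x)\le(4x)^{m/2}$. Hölder's inequality yields
$$\|1/(v^HA_lv)\|_{L^\alpha}\le C,\qquad \alpha=m\min(d,1)/12.$$
With (6), this gives $c\le c_1\le C$. The arithmetic–geometric mean inequality and independence then give $\|1/(v^HAv)\|_{L^{\alpha B}}\le C$, and $\alpha B\ge2p$ for $C_d$ large.

Let $x=\lambda_{\min}(A)/\lambda_{\max}(A)$. An independent uniform unit vector $u$ has squared overlap at least $1-x$ with a bottom eigenvector with probability $x^{m-1}\ge x^p$. On that event $u^HAu\le2\lambda_{\min}(A)$. Hence
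$$\|V\|\le4\|A\|\big(\mathbb E_u(u^HAu)^{-2p}\big)^{1/p},$$
and so $\|V\|_{L^{p/2}}\le C$.

*Concentration.* By the Sherman–Morrison formula, changing one observation changes $\tau(A)$ by at most $c_1\|b\Sigma'^{-1}\|/(mB)$. By (6), the Doob martingale increments of $\tau(A)$ have $L^p$ norm at most $C/n$. Martingale differences satisfy $\|\sum\eta_l\|_{L^q}^2\le(q-1)\sum\|\eta_l\|_{L^q}^2$ for $q\ge2$ [19]. Thus $\|\tau(\Delta)\|_{L^q}\le C\sqrt{q/n}$.

Lemma 1 gives $\|\mathring A\|_{L^p}\le C/\sqrt B\le C\varepsilon$. Finally, use $\|V-I\|\le\|V\|\|\Delta\|$. ∎

**Lemma 3.** Let $S^*$ be the oracle built on block $k$, and let $\Psi=\mathbb E[G_1\mid A]$. Then:

(i) $\|S-I\|_{L^{p/6}}+\|\bar G-I\|_{L^{p/6}}\le C\varepsilon$;

(ii) $\mathbb E\langle H,S-S^*\rangle^2\le C\varepsilon^2\mathcal V(H)/n$ for Hermitian $H$;

(iii) $\|\Psi-I\|_{L^r}\le C\sqrt{r/n}$.

*Proof.* For one observation, put $a=u^H\Delta u$. Then
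$$G=\frac{G^*}{1+\theta a},\qquad \zeta:=\mathrm{Tr}(AG)-m=d-\frac\xi{1+\theta a}.$$
Since $K^{-1}\le1+\theta a\le K$, we have $|(1+\theta a)^{-1}-1|\le\min(\delta,K|a|)$.

By (1), the conditional $L^4$ norm of $a$ is at most $C\gamma$. Both $\xi$ and $v^HG^*v$, for unit $v$, have bounded second moments. Cauchy–Schwarz gives
$$\big\|\mathbb E[|a|^lG^*\mid A]\big\|+\mathbb E[|a|^l\xi\mid A]\le C\gamma^l,\qquad l=1,2.\tag{7}$$
In particular $\|\Psi-I\|\le CK\gamma$, which proves (iii).

With $\zeta^*=d-\xi$, the difference $S/c_2-S^*$ is the average $\bar z$ of $n$ conditionally independent copies of
$$z=\sigma_1(G-G^*)+\sigma_2(\zeta-\zeta^*)V+\Big(\sigma_2\zeta^*-\frac1{d+m}\Big)(V-I).$$
From $-\delta G^*\preceq G-G^*\preceq\delta G^*$ we get
$$\|\bar z\|+\|\bar G-\bar G^*\|\le CK\delta(1+\|\bar G^*\|+\bar\xi).$$
The last factor is independent of $A$. By (2) and Lemma 2, the right side has $L^{p/6}$ norm at most $C\varepsilon$.

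Now expand
$$(1+\theta a)^{-1}=1-\theta a+\frac{\theta^2a^2}{1+\theta a},\qquad V=I-\Delta+\Delta V\Delta.$$
Use (1), (7), $\|\Delta\|^2/m\le\gamma^2$, and
$$\mathbb E\theta^2=\frac{m(m+1)}{(d+m)(d+m+1)},\qquad \mathbb E\xi\theta=\frac{md}{d+m+1}.$$
Up to errors of norm at most $CK^2\gamma^2$, the three terms of $z$ have conditional means
$$-\frac{\Delta+\mathrm{Tr}(\Delta)I}{d+m},\qquad \frac{\mathrm{Tr}(\Delta)V}{d+m},\qquad \frac\Delta{d+m}.$$
Their sum has norm at most $\gamma\delta$. As $\gamma\le2\delta$, Lemma 2 gives $\|\mathbb E[z\mid A]\|_{L^2}\le C\varepsilon/\sqrt n$. Hence $|c_2-1|\le C\varepsilon/\sqrt n$, and (i) follows with (2).

The nuclear norm of $z$ is at most $CmK\delta(1+\xi)$. Splitting $\bar z$ into its conditional mean and its fluctuation gives
$$\mathbb E\|S-S^*\|_F^2+\mathbb E[\mathrm{Tr}(S-S^*)]^2\le Cm^2\varepsilon^2/n.$$
The matrix $W=S-S^*$ is unitarily invariant in law, and conjugation acts irreducibly on traceless Hermitian matrices. Therefore
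$$\mathbb E\langle\mathring H,W\rangle^2=\|\mathring H\|_F^2\,\mathbb E\|\mathring W\|_F^2/(m^2-1).$$
Since $\langle H,W\rangle=\langle\mathring H,W\rangle+\mathrm{Tr}(H)\tau(W)$, (ii) follows. ∎

We record two elementary bounds. The candidate $X=I/K_i$ shows that $s_i\ge K_i^{-2}$, so
$$K_i^{-1}I\preceq Y_i\preceq\frac{K_i^3}{1-\varepsilon}I.\tag{8}$$
The choice of $r$ gives
$$mx^r\le x^4/m\qquad(0\le x\le1/2).\tag{9}$$

**Lemma 4.** The matrix $M$ is invertible. For every data set on which (5) is defined,
$$|h_i'|\le m\big(C\varepsilon\|\bar G_i\|_{Y_i}\big)^r.\tag{10}$$
Moreover, $\mathbb E[Z_i\mid\text{block }i]=0$ and $\|w_i\|_{L^2}+\|Z_iY_i\|_{L^2}\le m(C\varepsilon)^r$.

*Proof.* Let $\|\cdot\|_\pi$ be the projective norm: the infimum of $\sum\prod_l\|\Gamma_l\|$ over decompositions into tensors $\Gamma_1\otimes\cdots\otimes\Gamma_r$. It is submultiplicative. As $M=\mathbb E\Psi^{\otimes r}$ and $r^3\le Cm$, Lemma 3(iii) gives
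$$\|M-I\|_\pi\le(1+C\sqrt{r/n})^r-1\le1/2.$$
Thus $M$ is invertible and $\|M^{-1}\|_\pi\le2$.

Take independent complex variables $\omega_l$ of modulus $2$, whose arguments have density $(1+\cos x)/(2\pi)$. They have mean $1$, and all their higher powers have mean $0$. Hence
$$Q_i=\frac{n^r(n-r)!}{n!}\,\mathbb E_\omega\Big(\frac1n\sum_l\omega_lG_l\Big)^{\otimes r}.$$
The prefactor is at most $2^r$. Since $G_l\succeq0$, Cauchy–Schwarz gives $\|n^{-1}\sum\omega_lG_l\|_{Y_i}\le2\|\bar G_i\|_{Y_i}$. After whitening each factor by $Y_i$, the tensor $Q_iM^{-1}$ therefore has projective norm at most $2(4\|\bar G_i\|_{Y_i})^r$. Here we used that whitening commutes with multiplication by $M^{-1}$. The same is true for $M_0$.

Let $S'$ be an independent copy of $S$, and let $\|\Gamma_l\|\le1$. Each map $X\mapsto\Lambda_i(\Gamma_lX)$ is a Frobenius contraction. Hölder's inequality and Lemmas 1 and 3 give
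$$\Big|\mathbb E_{S'}\mathrm{Tr}\prod_l\Lambda_i(\Gamma_l\mathring S')\Big|\le m\prod_l\|\Lambda_i(\Gamma_l\mathring S')\|_{L^r}\le m(C\varepsilon)^r.$$
Summing over a decomposition of the whitened $Q_iM^{-1}$ proves (10).

Because $I\in\mathcal L$, we have $h_i=\varphi_i(\mathring S_i^{\otimes r})$. Given block $i$, both $h_i$ and $h_i'$ thus have mean $\varphi_i(M_0)$. As $w_i$ is independent of block $i$, the conditional mean of $Z_i$ vanishes.

Lemmas 2 and 3 give $\|D_i\|_{L^{p/9}}\le C\varepsilon$. Since $4r+6\le p/9$, the bound on $w_i$ follows. By (8), the map $X\mapsto\Lambda_i(X^{[Y_i]})/K_i$ is a Frobenius contraction. Lemma 1, Lemma 3(i) and (10) then bound the conditional $L^2$ norms of $h_i$ and $h_i'$ by $m(C\varepsilon K_i)^r$. Multiply by $\|Y_i\|\le2K_i^3$ and apply Lemma 2. ∎

### 5.2. Unbiasedness and efficiency

**Theorem 1.** For every $d>0$ there is $C_d$ with the following property. For every $m\ge2$, every linear space $\mathcal L$ with $\mathcal L_+\ne\emptyset$, and every $N\ge C_dm$, the estimator (5) belongs to $\mathcal L_+$ wherever it is defined. Moreover, $\mathbb E\widehat R=R_{\rm e}$ for all $R_{\rm e}\in\mathcal L_+$.

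*Proof.* Given block $i$, the mean of $\Pi_iS_i$ is $\Pi_iI=I$ and that of $Z_iY_i$ is zero. Both terms are integrable, by (8) and Lemmas 2–4. Thus $\widehat R$ is unbiased. It belongs to $\mathcal L$ by construction.

The proof of positivity is deterministic. Put $\rho=1+\max_iD_i$ and $e_i=\|E_i\|$. Then $V_i\preceq\rho V_j$ for all pairs $i,j$. Hence $\|S_i\|_{Y_i}$ and $\|\bar G_i\|_{Y_i}$ are at most $\rho^2$. For small $\varepsilon$, Lemma 4 and (9) give
$$|h_i'|+\mathbb E_Iw_i\le\tfrac1{200}(2\rho/3)^{2r}.\tag{11}$$
Since $r$ is even,
$$h_i\ge(400e_i)^r\ge2e_i-\tfrac1{200}.\tag{12}$$

*Case $\rho\le3/2$.* Dropping the index $i$, we have $V/3\preceq S\preceq3V$ and $Y\preceq2V/s$. The matrix $X'=\Pi_iS+eY$ belongs to $\mathcal L$, and
$$V/3\preceq S\preceq X'\preceq S+2eY\preceq(3+4e/s)V.$$
Maximality of $s$ gives $9s+12e\ge1$. Therefore
$$\Pi_iS\succeq S-eY\succeq(s/6-e)Y\succeq(1/54-2e)Y.$$
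By (11), (12) and $w_i\ge0$, each summand of (5) is at least $(1/54-1/100)Y_i\succ0$.

*Case $\rho>3/2$.* We first compare the three matrices $Y_i$. Let $X^\sharp\in\mathcal L$ attain $s_i$, and let $X'\in\mathcal L$ satisfy $0\preceq X'\preceq V_i$. Then $X''=(1-\varepsilon)X^\sharp+\varepsilon X'$ is feasible in the program defining $X_i$. Optimality gives $\mathrm{Tr}(X_i^{-1}X'')\le m$, whence $X'\preceq(m/\varepsilon)X_i$.

Apply this to $X'=X_j/\rho$. Since also $s_i\le\rho^2s_j$, we obtain
$$Y_j\preceq(m\rho^3/\varepsilon)Y_i\quad\text{for all }i,j.$$
By (11) and (12), the $j$-th summand of (5) is at least $(w_j-2\rho^{2r})Y_j$. Choose $i$ with $1+D_i=\rho$. Then $3D_i\ge\rho$, so
$$3\widehat R\succeq\Big(w_i-\frac{6m}\varepsilon\rho^{2r+3}\Big)Y_i\succ0.\qquad∎$$

**Theorem 2.** Under the hypotheses of Theorem 1, the coordinates $\widehat\mu$ of $\widehat R$ satisfy, for every $R_{\rm e}\in\mathcal L_+$,
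$$\mathrm{CRB}\preceq\mathrm{Cov}(\widehat\mu)\preceq\Big(1+C_d\frac mN\Big)\mathrm{CRB}.\tag{13}$$
For fixed $d$, along any sequence of dimensions, structures, true matrices and real vectors $v\ne0$ with $N/m\to\infty$,
$$\frac{v^T(\widehat\mu-\mu_{\rm e})}{\sqrt{v^T\mathrm{CRB}\,v}}\xrightarrow{d}\mathcal N(0,1).\tag{14}$$

*Proof.* Let $\kappa$ be the condition number of $Y_i$. Up to scale, the metric of $\Pi_i$ is given by an operator $\mathcal W$ with spectrum in $[1,\kappa^2]$. For Hermitian $X$, put $X_\perp=X-\Pi X$ and $U=(\Pi_i-\Pi)X=\Pi_iX_\perp$. Then
$$\|U\|_F^2\le\langle U,\mathcal WU\rangle=\langle U,(\mathcal W-\mathrm{Id})X_\perp\rangle.\tag{15}$$
So $\Pi_i-\Pi$ has norm at most $\kappa^2-1$ as an operator for the Frobenius norm. By (8) and Lemma 2, $\|\kappa^2-1\|_{L^2}\le C\varepsilon$.

Fix $H\in\mathcal L$ and let $\dagger$ denote the Frobenius adjoint. Both projections fix $I$, so
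$$\langle H,\Pi_iS_i-\Pi S_i^*\rangle=\langle\Pi_i^\dagger H,S_i-S_i^*\rangle+\langle(\Pi_i-\Pi)^\dagger H,S_i^*-I\rangle.$$
The two test matrices on the right have traces $\mathrm{Tr}H$ and $0$. Condition on block $i$, apply Lemma 3(ii) and (3), and integrate. The left side has second moment at most $C\varepsilon^2\mathcal V(H)/n$.

Lemma 4 and (9) give
$$\mathbb E\langle H,Z_iY_i\rangle^2\le C\varepsilon^8\|H\|_F^2/m=C\varepsilon^6\|H\|_F^2/n.$$
At most two observations lie outside the blocks. So $\langle H,R^*-\frac13\sum\Pi S_i^*\rangle$ is centered with variance $(\frac1{3n}-\frac1N)\mathcal V(H)\le\mathcal V(H)/(nN)$. Altogether,
$$\mathbb E\langle H,\widehat R-R^*\rangle^2\le C\frac mN\cdot\frac{\mathcal V(H)}N=C\frac mN\,\mathrm{Var}\langle H,R^*\rangle.\tag{16}$$
Every linear form on $\mathcal L$ is represented by such an $H$. Hence Theorem 1 and (4) give (13).

Finally, $\langle H,R^*-I\rangle$ is an average of $N$ independent copies of
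$$\sigma_1(d+m)\theta\,u^H\mathring Hu+\tau(H)(\sigma_1+m\sigma_2)(d-\xi).$$
This variable has variance $\mathcal V(H)$ and, by (1), $L^4$ norm at most $C\mathcal V(H)^{1/2}$. Lyapunov's theorem and (16) prove (14). ∎

For a fixed model, the Cramér–Wold device gives $\sqrt N(\widehat\mu-\mu_{\rm e})\xrightarrow d\mathcal N(0,N\,\mathrm{CRB})$, which is the limit law of [1].

### 5.3. Structures with a normalization

Suppose now that $\mathcal A\ne\mathcal L$. We make three changes in (5):

- $\Pi_iS$ minimizes $\langle(S-X)^{[Y_i]},\mathcal F((S-X)^{[Y_i]})\rangle$ over $X\in\mathcal A$. This is the criterion of [1] with weight $Y_i$.
- $\Lambda_i$ is the linear part of the map $S^{[Y_i]}\mapsto(S-\Pi_iS)^{[Y_i]}$, extended complex-linearly.
- $M_0=\mathbb E_I(S-I)^{\otimes r}$.

We extend the coordinates $\mu$ affinely to $\mathcal L$.

**Proposition 1.** For $N\ge N_0(m,d)$, the modified estimator belongs to $\mathcal L_+$ and is unbiased on $\mathcal A_+$. For fixed $R_{\rm e}$, we have $\mathrm{Cov}(\widehat\mu)=\mathrm{CRB}+O(N^{-2})$ and $\sqrt N(\widehat\mu-\mu_{\rm e})\xrightarrow d\mathcal N(0,N\,\mathrm{CRB})$.

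*Proof.* Constants may now depend on $m$. With $R_{\rm e}=I$, we have $E_i=\Lambda_i((S_i-I)^{[Y_i]})$. The map $\Lambda_i$ is an $\mathcal F$-orthogonal projection, so its norm is at most $\sqrt{(d+m)/d}$. Lemma 4 therefore holds with $S-I$ in place of $\mathring S$, equivalence of norms replacing Lemma 1. The positivity argument uses only $\Pi_iS_i\in\mathcal L$, so the proof of Theorem 1 applies.

Scale $Y_i$ to have norm $1$. The metric of $\Pi_i$ then dominates $c\,\mathrm{Id}$ and differs from $\mathcal F$ by at most $C(\kappa^2-1)$. As in (15), the linear parts of $\Pi_i$ and of the $\mathcal F$-orthogonal projection differ by at most $C(\kappa^2-1)$. The decomposition in Theorem 2 gives $\mathbb E\|\widehat R-R^*\|_F^2=O(N^{-2})$. Conclude by (4) and the central limit theorem. ∎

This is weaker than Theorems 1 and 2. It is not uniform in $m$, and the normalization is guaranteed only in expectation.

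### 5.4. Optimality

**Theorem 3.** (i) Let $\mathscr S$ be convex. If, for some $N$, an estimator with values in $\mathscr S$ is unbiased on $\mathscr S$, then $\mathscr S=\mathcal A_+$. A convex cone therefore admits such an estimator if and only if it equals $\mathcal L_+$.

(ii) Let $N\ge m\ge3$. Let $\mathcal L$ consist of the Hermitian matrices whose lower right block of order $m-1$ is a multiple of the identity. If an unbiased estimator satisfies $\mathrm{Cov}\preceq(1+\eta)\mathrm{CRB}$ throughout $\mathcal L_+$, then $\eta\ge c\,m/N$.

*Proof.* Denote the estimator by $T$.

(i) If $\mathscr S\ne\mathcal A_+$, then $\mathscr S$ has a positive definite relative boundary point $R_0$. Take a nonconstant affine function $f$ on $\mathcal A$ with $f\ge0$ on $\mathscr S$ and $f(R_0)=0$. Let $R\to R_0$ within $\mathscr S$. Fatou's lemma gives $\mathbb E_{R_0}f(T)\le\lim f(R)=0$. The density is positive, so $f(T)=0$ almost everywhere. Unbiasedness then forces $f=0$ on $\mathscr S$, hence on $\mathcal A$, a contradiction. The statement about cones follows from Theorem 1.

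(ii) Write $y=(y_0,x)$ with $x\in\mathbb C^{m-1}$. For $\beta\in\mathbb R^{m-1}$, put
$$\Gamma_\beta=\begin{pmatrix}1&\beta^T\\0&I\end{pmatrix},\qquad R_\beta=\Gamma_\beta\Gamma_\beta^H\in\mathcal L_+.$$
Up to a constant, $\ell(\beta)=-(d+m)\sum\log(d+|x|^2+|y_0-\beta^Tx|^2)$.

When $\beta_1=0$, congruence by $\Gamma_\beta$ preserves $\mathcal L$ and the form $f(X)=X_{01}+X_{10}$ on $\mathcal L$. By Section 3, the CRB for $f$ at $R_\beta$ is then $2\sigma_1/N$, and $f(R^*)$ equals $f_\beta^*:=(\sigma_1/N)\partial_1\ell(\beta)$. By (4),
$$\mathbb E_\beta(f(T)-f_\beta^*)^2\le2\sigma_1\eta/N.\tag{17}$$

The law of the vectors $x$ does not depend on $\beta$. With $e=y_0-\beta^Tx$, the ratio $|e|^2/(d+|x|^2+|e|^2)$ is conditionally $\mathrm{Beta}(1,d+m-1)$, and $e$ has uniform phase. The information on $\beta$ given all the $x$'s is therefore $NJ$, where
$$J=\frac2{\sigma_1}\,\mathrm{Re}\,\frac1N\sum\frac{(d+m-1)xx^H}{d+|x|^2}.$$
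The average is $\bar G^*$ in dimension $m-1$. Let $v$ be the first column of $J$ with its first entry set to zero. The formula for $\mathcal F$ and (2) give
$$\mathbb E|v|^2\ge c\,m/N,\qquad \mathbb E\,v^TJv\le\mathbb E\big[\|J\|\,\|J-\mathbb EJ\|^2\big]\le Cm/N.$$

Give $\beta$ the centered Gaussian prior $\pi$ of variance $s^2$ on $\{\beta_1=0\}$, and put $\psi=v^T\nabla(\ell+\log\pi)$. Integration by parts in $\beta$ gives
$$\mathbb E[(f(T)-f_\beta^*)\psi]=\mathbb E\,v^T\nabla f_\beta^*=-\sigma_1\mathbb E|v|^2.$$
Also $\mathbb E\psi^2=N\,\mathbb E\,v^TJv+\mathbb E|v|^2/s^2$. Apply Cauchy–Schwarz and (17), and let $s\to\infty$. This gives $\eta/N\ge c\,m/N^2$. ∎

## 6. APPLICATION TO THE TOEPLITZ STRUCTURE

Theorems 1 and 2 give a positive definite, Toeplitz, unbiased and nearly efficient estimator from $C_dm$ observations. This order is necessary.

**Theorem 4.** Let $\mathcal L$ be the space of Hermitian Toeplitz matrices and let $2N\le m-2$. No estimator with positive semidefinite Toeplitz values is unbiased on $\mathcal L_+$ with covariance at most a fixed multiple of the CRB throughout $\mathcal L_+$.

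*Proof.* Suppose that $T$ is such an estimator. Constants may depend on $m$ and $N$. Let $\mathcal E=\{x:x_{m+1-k}=\overline{x_k}\}$. It is a real Euclidean space of dimension $m$, and $\mathbb C^m=\mathcal E\oplus{\rm i}\mathcal E$. It contains the steering vectors $a(\omega)=(e^{{\rm i}\omega(k-(m+1)/2)})_{k=1}^m$.

The vectors $v\in\mathcal E$ for which the real function $v^Ha(\omega)$ has $m-1$ simple zeros $\omega_l$ modulo $2\pi$ form a nonempty open set. Take an open ball $\mathcal B$, with center $v_0$, whose closure lies in this set. The Toeplitz matrix $R_v=\sum_la(\omega_l)a(\omega_l)^H$ is continuous in $v$ and has kernel $\mathbb Cv$. Under $R_v+tI$, with $0<t\le1$, unbiasedness gives
$$\mathbb E\,v^HTv=t|v|^2.\tag{18}$$

For a data set $\mathbf y$, let $\mathcal U\subset\mathcal E$ be spanned by the $2N$ components of the observations in $\mathcal E\oplus{\rm i}\mathcal E$. It has dimension $2N$ almost everywhere. Let $v\in\mathcal B$ lie within $\sqrt t$ of $\mathcal U^\perp$. Then every observation satisfies $y^H(R_v+tI)^{-1}y\le C|y|^2$, while $\det(R_v+tI)\le Ct$. The joint density is thus at least $\chi(\mathbf y)t^{-N}$, with $\chi>0$ independent of $v$ and $t$. Integrating (18) over $\mathcal B$ gives
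$$\int\chi(\mathbf y)\,t^{-N}\int_{v\in\mathcal B,\ \mathrm{dist}(v,\mathcal U^\perp)\le\sqrt t}v^HT(\mathbf y)v\,dv\,d\mathbf y\le Ct.$$

Let $t\to0$. By Fatou's lemma, $v^HTv$ has integral zero over $\mathcal B\cap\mathcal U^\perp$ for almost every $\mathbf y$. Put $\Omega=\{\mathbf y:\mathcal B\cap\mathcal U^\perp\ne\emptyset\}$. Almost everywhere on $\Omega$, this nonnegative quadratic form vanishes on an open subset of $\mathcal U^\perp$, hence on all of $\mathcal U^\perp$.

By Carathéodory's theorem, a positive semidefinite Toeplitz matrix is a finite nonnegative combination of matrices $a(\omega)a(\omega)^H$. Almost everywhere on $\Omega$, a nonzero $T$ thus requires $a(\omega)\in\mathcal U$ for some $\omega$. This is a null event. Indeed, for standard Gaussian data, $\mathcal U$ is a uniform subspace of codimension at least $2$. It passes within $\eta$ of a given $a(\omega)$ with probability $O(\eta^2)$, and $O(1/\eta)$ balls of radius $\eta$ cover the curve. Hence $T=0$ almost everywhere on $\Omega$.

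Now generate the observations as $(R_{v_0}+tI)^{1/2}z$, with $z\sim\mathbb Ct_{m,d}(0,I)$. As $t\to0$, their $2N$ components converge almost surely to linearly independent vectors orthogonal to $v_0$. Hence $\mathbb P(\Omega)\to1$.

By (3), the CRB for $\mathrm{Tr}R$ is at most $(\sigma_1\mathrm{Tr}(R^2)+\sigma_2(\mathrm{Tr}R)^2)/N$. So $\mathbb E(\mathrm{Tr}\,T)^2$ stays bounded, and
$$m^2(m-1)^2\le(\mathbb E\,\mathrm{Tr}\,T)^2\le\mathbb P(\Omega^c)\,\mathbb E(\mathrm{Tr}\,T)^2\to0,$$
a contradiction. ∎

## 7. CONCLUSION

Under the t-distribution with known $d$, every linear structure admits a structured, positive definite and exactly unbiased estimator from $C_dm$ observations. Its covariance is within a factor $1+C_dm/N$ of the CRB, and both orders are optimal in the worst case over structures.

The estimator is explicit but not designed for numerical use. Its constants are large, its calibration integrals are taken as exact, and Step 3 uses tensors with $m^{O(\log m)}$ entries. We leave open whether an unbiased estimator can always satisfy a normalization, such as a known trace, exactly.

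## 8. REFERENCES

[1] B. Mériaux, C. Ren, M. N. El Korso, A. Breloy, and P. Forster, "Efficient estimation of scatter matrix with convex structure under t-distribution," *Proc. ICASSP*, 2018.

[2] B. Mériaux, C. Ren, M. N. El Korso, A. Breloy, and P. Forster, "Robust estimation of structured scatter matrices in (mis)matched models," *Signal Processing*, 2019.

[3] B. Ottersten, P. Stoica, and R. Roy, "Covariance matching estimation techniques for array signal processing applications," *Digital Signal Processing*, vol. 8, 1998.

[4] H. P. Lopuhaä, "Asymptotics of estimators for structured covariance matrices," arXiv:2407.01974, 2024.

[5] S. Fortunati, A. Renaux, and F. Pascal, "Robust semiparametric efficient estimators in complex elliptically symmetric distributions," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] T. W. Anderson, "Asymptotically efficient estimation of covariance matrices with linear structure," *Ann. Statist.*, vol. 1, 1973.

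[7] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. R. Stat. Soc. B*, vol. 79, 2017.

[8] J. Vinogradova, R. Couillet, and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," arXiv:1403.1243, 2014.

[9] L. R. LaMotte, "On non-negative quadratic unbiased estimation of variance components," *J. Amer. Statist. Assoc.*, vol. 68, 1973.

[10] F. Pukelsheim, "On the existence of unbiased nonnegative estimates of variance covariance components," *Ann. Statist.*, vol. 9, 1981.

[11] W. Hoeffding, "Range preserving unbiased estimators in the multinomial case," *J. Amer. Statist. Assoc.*, vol. 79, 1984.

[12] R. Niazadeh, R. Paes Leme, and J. Schneider, "Combinatorial Bernoulli factories," arXiv:2011.03865, 2020.

[13] A. Schick, "On asymptotically efficient estimation in semiparametric models," *Ann. Statist.*, vol. 14, 1986.

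[14] A. Lodhia, "Harmonic means of Wishart random matrices," *Random Matrices Theory Appl.*, 2021.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] O. Besson and Y. I. Abramovich, "On the Fisher information matrix for multivariate elliptically contoured distributions," *IEEE Signal Process. Lett.*, vol. 20, 2013.

[18] E. S. Meckes and M. W. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[19] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.
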